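\documentclass[times, review, 10pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}{\bf Corollary}
\newtheorem{prop}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\topr}{\xrightarrow{p}}
\newcommand{\eop}{\hfill\rule{0.5em}{0.5em}}

\begin{document}

\begin{frontmatter}

\title{One Projection Is Enough: A Short Proof of the Oracle Property for Penalized Logistic Regression with Noisy Manual Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In supervised learning, penalized logistic regression (PLR) is often fitted to the votes of several annotators in place of the true labels. Wu and Liang showed that, under a Dirichlet-Multinomial model for the votes, PLR with the adaptive LASSO keeps its oracle property, with an explicit reduction in asymptotic variance. This paper gives a short, self-contained proof of their theorem under the same assumptions. We place a small disc in the subspace of the true model and show that, with probability tending to one, projection onto the disc strictly lowers the objective at every point outside it. Every minimizer therefore lies in the disc, which gives both exact variable selection and asymptotic normality. The argument consists of one Taylor expansion and one application of the tangent inequality for a convex function. It needs no argmin theorem, optimality conditions, preliminary convergence rate or restricted minimization problem.
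\end{abstract}

\begin{keyword}
Adaptive LASSO \sep Convexity \sep Logistic regression \sep Noisy manual labels \sep Oracle property \sep Variable selection
\end{keyword}
\end{frontmatter}

\section{Introduction}
Labels supplied by human annotators often differ from the truth. Fr\'enay and Verleysen \cite{FV} surveyed the many methods designed to limit the resulting damage. Such noise is not always harmful, however. Ahfock and McLachlan \cite{AM} considered experts whose votes are drawn from approximate posterior class probabilities, and found that logistic regression on these votes can be more efficient than logistic regression on the true labels.

Recently, Wu and Liang \cite{WL} carried this finding over to penalized logistic regression (PLR) with the adaptive LASSO (ALASSO) of Zou \cite{Zou}. Suppose that $S_i$ of $m$ experts assign the feature vector $\bm x_i\in\mathbb R^d$ to class $1$. The ALASSO-PLR loss function is
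\begin{equation}\label{loss}
L(\bm\beta)=\sum_{i=1}^n\left[\phi(\bm x_i^\top\bm\beta)-S_i\bm x_i^\top\bm\beta\right]+\lambda\sum_{j=1}^d w_j|\beta_j|,
\end{equation}
where $\phi(t)=m\log(1+e^t)$, $\lambda=\lambda_n>0$, and the $w_j$ are data-dependent weights. The main theorem of \cite{WL}, Theorem 1 there, is the oracle property: a minimizer of \eqref{loss} selects the true variables with probability tending to one, and its non-zero part is asymptotically normal.

The established proofs of such results proceed in stages. One stage locates a minimizer to within $O_P(n^{-1/2})$, and another shows that the irrelevant coefficients are exactly zero. This paper does both with a single inequality. Its contributions are the following.
\begin{enumerate}
\item The first is a \textbf{simpler proof of the oracle property} of \cite{WL}, at full strength. In local coordinates, we take an arbitrarily small disc in the subspace of the true model, centered at an explicit linear function of the score. Comparing each point of $\mathbb R^d$ with its nearest point in the disc shows that, with probability tending to one, the disc contains all minimizers.
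\begin{itemize}
\item The disc lies in the true subspace, which gives \textbf{variable selection}.
\item The disc is small and its center obeys the central limit theorem, which gives the \textbf{asymptotic distribution}.
\end{itemize}
\item The second is a by-product. The proof expands the gradient only along the true subspace, so the third-derivative assumption of \cite{WL} can be replaced by \textbf{second moments of the relevant features} alone.
\end{enumerate}

Section \ref{sec2} sets up the model and reviews earlier proofs. Section \ref{sec3} states the theorem, draws its consequence for relative efficiency, and compares the arguments. Section \ref{sec4} concludes. The whole proof of the oracle property is in \ref{appA}, and the two supplementary statements are proved in the remaining appendices.

\section{Preliminaries and Literature Reviews}\label{sec2}
\subsection{Penalized Logistic Regression}
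A true label $y\in\{0,1\}$ follows the model $\Pr(y=1\mid\bm x)=p(\bm x)$, where
\[
p(\bm x)=\frac{1}{1+\exp(-\bm x^\top\bm\beta^*)}.
\]
The Fisher information at the true coefficient $\bm\beta^*$ is
\[
I=\E\left[p(\bm x)(1-p(\bm x))\,\bm x\bm x^\top\right].
\]
The dimension $d$ and the vector $\bm\beta^*$ are fixed as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Note that
\[
\phi'(\bm x^\top\bm\beta^*)=mp(\bm x),\qquad \phi''(\bm x^\top\bm\beta^*)=mp(\bm x)(1-p(\bm x)).
\]

\subsubsection{Sparsity and Variable Selection}
Let $\cA=\{j:\beta_j^*\neq0\}$. A subscript $\cA$ restricts a vector to these coordinates, and $I_\cA$ is the corresponding principal submatrix of $I$. The ALASSO weights are built from a constant $\gamma>0$ and any $\sqrt n$-consistent initial estimator $\bm\beta'$:
\begin{equation}\label{weights}
w_j=|\beta_j'|^{-\gamma},\qquad \|\bm\beta'-\bm\beta^*\|=O_P(n^{-1/2}).
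\end{equation}
The initial estimator may depend on the same data as \eqref{loss}. If $\beta'_j=0$, we take $w_j=\infty$ and $\infty\cdot0=0$.

Since $0\le S_i\le m$, the first sum in \eqref{loss} is non-negative. The penalty is lower semicontinuous and tends to infinity with $\|\bm\beta\|$, so $L$ attains its minimum. We let $\tilde{\bm\beta}$ be any measurable choice of minimizer and put $\tilde{\cA}=\{j:\tilde\beta_j\ne0\}$.

\subsubsection{Oracle Property}\label{review}
The oracle property was formulated by Fan and Li \cite{FL}. Its selection part does not follow from the limit law of the estimator, because a coordinate can be $o_P(n^{-1/2})$ without being zero; see Hejn\'y et al.\ \cite{HWBK} for a study of this gap. There are three standard routes to the two conclusions.
\begin{enumerate}
\item \textbf{Epi-convergence.} Zou \cite{Zou} shows that the rescaled objective converges to a function that is infinite off the true subspace. The argmin theory of Geyer \cite{Geyer} and Knight and Fu \cite{KF} then gives the limit law. Selection is deduced afterwards from the Karush--Kuhn--Tucker (KKT) conditions and a second Taylor expansion. Wu and Liang \cite{WL} follow this route, and Bald\'e \cite{Balde} gives another recent application of epi-convergence.
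\item \textbf{Rate, sparsity, normality.} Fan and Li \cite{FL} first find a $\sqrt n$-consistent local optimum. They next prove that its irrelevant coordinates vanish, and finally expand the estimating equations of the remaining coordinates.
\item \textbf{Primal-dual witness.} One solves the problem restricted to $\cA$, analyzes that solution, and verifies that it satisfies the KKT conditions of the full problem. Strict dual feasibility then serves to exclude other minimizers. See Wainwright \cite{Wain}, and the related constructions of Fan and Lv \cite{FLv} and Gauss and Nagler \cite{GN}. In fixed dimension, the limit law of the restricted solution can be obtained from the two convexity lemmas of Hjort and Pollard \cite{HP}.
\end{enumerate}

\subsection{Manual Labeling}
We use the two-class Dirichlet-Multinomial model of \cite{AM}, which is also the model of \cite{WL}. The number of experts $m\ge1$ and the overdispersion parameter $\alpha_0>0$ are fixed. The pairs $(\bm x_i,S_i)$ are independent copies of $(\bm x,S)$, where, with $p=p(\bm x)$,
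\begin{equation}\label{model}
q\mid\bm x\sim\text{Beta}\big(\alpha_0p,\alpha_0(1-p)\big),\qquad S\mid\bm x,q\sim\text{Binomial}(m,q).
\end{equation}
Given $\bm x$, each vote has mean $p$, and two distinct votes have covariance $\text{Var}(q\mid\bm x)=p(1-p)/(1+\alpha_0)$. Adding $m$ variances and $m(m-1)$ covariances gives
\begin{equation}\label{moments}
\E(S\mid\bm x)=mp,\qquad \text{Var}(S\mid\bm x)=m^2\kappa\,p(1-p),\qquad \kappa=\frac{m+\alpha_0}{m(1+\alpha_0)}.
\end{equation}
The true labels correspond to $m=1$, for which $\kappa=1$. Independent experts who know $p$ exactly satisfy \eqref{moments} with $\kappa=1/m$, and the proof covers that case too.

\section{Variable Selection and Relative Efficiency with Manual Labeling}\label{sec3}
\subsection{Variable Selection and Asymptotic Normality}
The assumptions are those of \cite{WL}.
\begin{itemize}
\item (A1) The matrix $I$ has finite entries and is positive definite.
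\item (A2) There are an open set $\mathcal O\ni\bm\beta^*$ and a function $M$ such that $|\phi'''(\bm x^\top\bm\beta)|\le M(\bm x)$ for all $\bm\beta\in\mathcal O$, and $\E[M(\bm x)|x_jx_kx_l|]<\infty$ for all $j,k,l$.
\end{itemize}
Summing over $j,k,l$ in (A2) gives $\E[M(\bm x)\|\bm x\|^3]<\infty$. The following result is Theorem 1 of \cite{WL}. The new proof is in \ref{appA}.

\begin{thm}[Oracle Property]\label{th1}
Assume the model \eqref{model}, the weights \eqref{weights}, and (A1)--(A2). If $\lambda/\sqrt n\to0$ and $\lambda n^{(\gamma-1)/2}\to\infty$, then $\tilde{\bm\beta}$ has the following properties.
\begin{enumerate}
\item[(1)] \textbf{Consistency in variable selection}: $\Pr(\tilde{\cA}=\cA)\to1$.
\item[(2)] \textbf{Asymptotic normality}:
\[
\sqrt n\,(\tilde{\bm\beta}_\cA-\bm\beta^*_\cA)\tod N\left(\bm 0,\ \frac{m+\alpha_0}{m(1+\alpha_0)}\,I_\cA^{-1}\right).
\]
\end{enumerate}
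\end{thm}

The geometry of the proof is as follows. The displacement from the nearest point of a flat disc to a point outside it has two orthogonal components. One leaves the subspace of the disc, and along it the diverging weights outweigh the gradient of the loss. The other points outward across the rim, and along it the slope of the loss outweighs the vanishing weights. The tangent bound for a convex loss is linear in the displacement, so the two gains add. It is also global, so distant points need no separate treatment.

\subsection{Asymptotic Relative Efficiency}
Let $\hat{\bm\beta}$ be the ALASSO-PLR estimator computed from the true labels. Let $\text{err}(\bm\beta)$ be the probability that the rule with coefficient $\bm\beta$ misclassifies a new observation, and put $\Delta(\bm\beta)=\text{err}(\bm\beta)-\text{err}(\bm\beta^*)$. The efficiency formula of \cite{AM,WL} follows from Theorem \ref{th1} in the form below. The deduction, which is essentially theirs, is in \ref{appB}.

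\begin{cor}[Asymptotic Relative Efficiency]\label{cor1}
In the setting of Theorem \ref{th1}, suppose that $\Delta(\bm\beta^*+\bm h)=\bm h_\cA^\top J\bm h_\cA+o(\|\bm h\|^2)$ as $\bm h\to\bm0$ with $\bm h_{\cA^c}=\bm0$, where $J\ne0$ is positive semidefinite. Suppose also that the sequences $n\Delta(\hat{\bm\beta})$ and $n\Delta(\tilde{\bm\beta})$ are uniformly integrable. Then
\[
\mathrm{ARE}=\lim_{n\to\infty}\frac{\E\,\Delta(\hat{\bm\beta})}{\E\,\Delta(\tilde{\bm\beta})}=\frac{m(1+\alpha_0)}{m+\alpha_0}.
\]
\end{cor}

Theorem 2 of \cite{WL} does not list these two hypotheses, although its proof expands the error rate and passes from a limit law to moments. Some condition for the second step is necessary. Start from a case covered by Corollary \ref{cor1} with $\Delta(\bm0)>0$, and reset $\bm\beta'$ to $\bm0$ on an independent event of probability $n^{-1/2}$. Condition \eqref{weights} still holds, but both estimators vanish on that event. Both expected excess errors become $n^{-1/2}\Delta(\bm0)+O(n^{-1})$, so their ratio tends to $1$ for every $m$. Theorem \ref{th1} itself needs neither hypothesis.

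\subsection{Discussions and Applications}
Like the routes in Section \ref{review}, the proof uses the central limit theorem for the score, the limits of the weights, and a Taylor expansion. The saving is in what comes after them, all of which is replaced by inequality \eqref{key}.
\begin{itemize}
\item Compared with the first route, there is no infinite-valued limit function, no argmin theorem, and no second expansion for the KKT conditions.
\item Compared with the second, there is no preliminary rate and no estimating equation. The gradient is never examined at $\tilde{\bm\beta}$.
\item Compared with the third, there is no restricted estimator whose existence and limit law must be established first. No dual certificate is constructed, and all minimizers are treated together.
\end{itemize}

Several ingredients have earlier sources. Trapping a convex minimizer in a small ball around the minimizer of its quadratic approximation is the method of Hjort and Pollard \cite{HP}, which is the closest precedent. Their ball is full-dimensional, so it does not detect exact zeros. Checking that a gradient points outward on a sphere is classical, and is used for example in \cite{GN}. The comparison of the weights with the gradient off $\cA$ appears in the sparsity lemma of \cite{FL}, and as strict dual feasibility in \cite{Wain,FLv}. Bounding growth away from a convex set through nearest points is familiar from the weak sharp minima of Burke and Ferris \cite{BF}. The factor $\kappa$ is due to \cite{AM}. The contribution here is to flatten the ball of \cite{HP} into the true subspace and project onto it, so that one inequality yields the entire oracle property. We are not aware of an earlier proof of this form.

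The same inequality has two further applications.
\begin{enumerate}
\item \textbf{The initial estimator.} The default $\bm\beta'$ in \cite{WL} is the unpenalized estimator, and its $\sqrt n$-consistency need not be imported. In \ref{appA}, set all $a_j=0$ and replace $\cA$ by $\{1,\dots,d\}$. Then \eqref{key} shows that, with probability tending to one, the rescaled unpenalized loss attains its minimum and does so only in the compact ball $D$. All points of $D$ have norm at most $R=O_P(1)$, which gives \eqref{weights}. Taking $m=1$ covers the true labels.
\item \textbf{Heavy-tailed irrelevant features.} Assumption (A2) enters only through a bound on the gradient over the disc. This permits the following variant, proved in \ref{appC}.
\end{enumerate}

\begin{prop}\label{prop1}
Theorem \ref{th1} remains true if (A2) is replaced by $\E\|\bm x_\cA\|^2<\infty$.
\end{prop}

For example, let $\bm\beta^*=(1,0)^\top$, let $x_1$ have density $e^{-|t|/4}/8$, and let $x_2=\pm e^{|x_1|/2}$ with an independent fair sign. Since $p(1-p)\le e^{-|x_1|}$, the matrix $I$ is finite, and it is diagonal with positive diagonal entries. Proposition \ref{prop1} therefore applies, although $\E|x_2|=\infty$. Assumption (A2) fails, because for all large $|x_1|$ some $\bm\beta\in\mathcal O$ has $\bm x^\top\bm\beta=1$, which forces $M(\bm x)\ge|\phi'''(1)|>0$.

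\section{Conclusion and Future Work}\label{sec4}
The oracle property of ALASSO-PLR with noisy manual labels follows from comparing each point with its projection onto a small disc in the true subspace. The labeling model enters the argument only through the conditional mean and variance of the vote count.

As in \cite{WL}, the dimension is fixed here. The projection inequality is deterministic and holds in every dimension. An extension to growing $d$ would require quantitative bounds on its coefficients, together with a suitable initial estimator.

\appendix
\section{Proof of Theorem 1}\label{appA}
Write $\bm\beta=\bm\beta^*+\bm u/\sqrt n$ and $a_j=\lambda w_j/(m\sqrt n)$. Then $\tilde{\bm u}=\sqrt n(\tilde{\bm\beta}-\bm\beta^*)$ minimizes
\[
F(\bm u)=\frac1mL(\bm\beta^*+\bm u/\sqrt n)=f(\bm u)+\sum_{j=1}^da_j\,|u_j+\sqrt n\beta_j^*|,
\]
where $f$ is convex, with gradient
\[
\bm g(\bm u)=\frac1{m\sqrt n}\sum_{i=1}^n\left[\phi'\big(\bm x_i^\top\bm\beta^*+\bm x_i^\top\bm u/\sqrt n\big)-S_i\right]\bm x_i .
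\]
By \eqref{weights} and the two conditions on $\lambda$,
\begin{equation}\label{alim}\tag{A.1}
\|\bm a_\cA\|\topr0,\qquad a_j=\frac{\lambda n^{(\gamma-1)/2}}{m|\sqrt n\beta_j'|^\gamma}\topr\infty\quad(j\notin\cA).
\end{equation}
In particular, we may work on the event that $\bm a_\cA$ is finite. If $\cA$ is empty, all terms indexed by $\cA$ below are omitted.

\medskip\noindent\textbf{The disc.}
By \eqref{moments}, (A1) and the central limit theorem, $\bm g(\bm0)\tod N(\bm0,\kappa I)$. Hence
\begin{equation}\label{center}\tag{A.2}
\bm v:=-I_\cA^{-1}\bm g_\cA(\bm0)\tod N(\bm0,\kappa I_\cA^{-1}).
\end{equation}
Fix $\delta>0$ and define
\[
D=\{\bm z\in\mathbb R^d:\ \|\bm z_\cA-\bm v\|\le\delta,\ \ \bm z_{\cA^c}=\bm0\}.
\]
Every $\bm z\in D$ has norm at most $R=\|\bm v\|+\delta=O_P(1)$. With probability tending to one, $\mathcal O$ contains the closed ball of radius $R/\sqrt n$ about $\bm\beta^*$. On that event, with $I_n=(mn)^{-1}\sum_i\phi''(\bm x_i^\top\bm\beta^*)\bm x_i\bm x_i^\top$, Taylor's formula for $\phi'$ gives
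\begin{equation}\label{taylor}\tag{A.3}
\varepsilon:=\max_{\bm z\in D}\|\bm g(\bm z)-\bm g(\bm0)-I\bm z\|
\le R\|I_n-I\|+\frac{R^2}{2m\sqrt n}\cdot\frac1n\sum_{i=1}^nM(\bm x_i)\|\bm x_i\|^3 .
\end{equation}
The law of large numbers shows that $\varepsilon\topr0$. It follows that
\[
B:=\max_{\bm z\in D}\|\bm g(\bm z)\|\le\|\bm g(\bm0)\|+\|I\|R+\varepsilon=O_P(1).
\]

\medskip\noindent\textbf{The projection.}
Take any $\bm u\in\mathbb R^d$, let $\bm z$ be its nearest point in $D$, and put $\bm h=\bm u-\bm z$. The vector $\bm z_\cA$ is the nearest point to $\bm u_\cA$ in the ball of radius $\delta$ about $\bm v$. Thus either $\bm h_\cA=\bm0$ or $\bm z_\cA-\bm v=\delta\,\bm h_\cA/\|\bm h_\cA\|$. Moreover, $\bm g_\cA(\bm z)$ is within $\varepsilon$ of $\bm g_\cA(\bm0)+I_\cA\bm z_\cA=I_\cA(\bm z_\cA-\bm v)$. In both cases, therefore,
\[
\bm g_\cA(\bm z)^\top\bm h_\cA\ge(c\delta-\varepsilon)\|\bm h_\cA\|,
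\]
where $c>0$ is the smallest eigenvalue of $I$.

Now use the tangent inequality $f(\bm u)-f(\bm z)\ge\bm g(\bm z)^\top\bm h$. For the penalty, use the triangle and Cauchy--Schwarz inequalities on $\cA$, and $z_j=\beta_j^*=0$ off $\cA$. This gives
\begin{align}
F(\bm u)-F(\bm z)&\ge\bm g(\bm z)^\top\bm h-\|\bm a_\cA\|\,\|\bm h_\cA\|+\sum_{j\notin\cA}a_j|h_j|\notag\\
&\ge\big(c\delta-\varepsilon-\|\bm a_\cA\|\big)\|\bm h_\cA\|+\sum_{j\notin\cA}\big(a_j-B\big)|h_j|.\label{key}\tag{A.4}
\end{align}
The coefficients in parentheses do not depend on $\bm u$. By \eqref{alim}, $\varepsilon\topr0$ and $B=O_P(1)$, they are all positive with probability tending to one. On that event $F(\bm u)>F(\bm z)$ for every $\bm u\notin D$, so every minimizer of $F$ lies in $D$. Thus, for each $\delta>0$,
\[
\Pr\big(\tilde{\bm\beta}_{\cA^c}=\bm0\ \text{ and }\ \|\tilde{\bm u}_\cA-\bm v\|\le\delta\big)\to1.
\]
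In particular $\tilde{\bm u}_\cA-\bm v\topr\bm0$, so \eqref{center} and Slutsky's theorem prove part (2). Part (2) gives $\tilde\beta_j\topr\beta_j^*\ne0$ for each $j\in\cA$. Together with $\Pr(\tilde{\bm\beta}_{\cA^c}=\bm0)\to1$, this proves part (1). \eop

\section{Proof of Corollary 1}\label{appB}
Let $\bm Z\sim N(\bm0,I_\cA^{-1})$. Theorem \ref{th1} and the expansion of $\Delta$ give $n\Delta(\tilde{\bm\beta})\tod\kappa\,\bm Z^\top J\bm Z$. The case $m=1$ gives $n\Delta(\hat{\bm\beta})\tod\bm Z^\top J\bm Z$. By uniform integrability, the expectations converge to $\kappa\tau$ and $\tau$ respectively, where $\tau=\operatorname{trace}(JI_\cA^{-1})>0$. Hence $\mathrm{ARE}=1/\kappa$. \eop

\section{Proof of Proposition 1}\label{appC}
Assumption (A2) was used in \ref{appA} only to show that $\varepsilon\topr0$. For every $\eta>0$,
\[
\Pr\Big(\max_{i\le n}\|\bm x_{i,\cA}\|>\eta\sqrt n\Big)\le\eta^{-2}\,\E\Big[\|\bm x_\cA\|^2\,\mathbf 1\{\|\bm x_\cA\|>\eta\sqrt n\}\Big]\to0 .
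\]
Every $\bm z\in D$ is supported on $\cA$, so for all $i\le n$,
\[
|\bm x_i^\top\bm z|/\sqrt n\le\rho:=R\max_{k\le n}\|\bm x_{k,\cA}\|/\sqrt n\topr0 .
\]
We use the bound $|\phi'''|\le\phi''$, as in Bach \cite{Bach}. It holds because $\phi'''(t)=\phi''(t)(1-e^t)/(1+e^t)$. It makes $\log\phi''$ a $1$-Lipschitz function, so $|\phi''(t+h)-\phi''(t)|\le(e^\rho-1)\phi''(t)$ whenever $|h|\le\rho$. The mean value theorem for $\phi'$ now gives, in place of \eqref{taylor},
\[
\varepsilon\le R\|I_n-I\|+(e^\rho-1)R\operatorname{trace}(I_n)\topr0 .
\]
The rest of \ref{appA} is unchanged. \eop

\end{document}
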